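\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the exact worst-case tail of the maximum of processes\\ with controlled conditional increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $p>1$, $h\in(1/p,1]$ and positive constants $A,C,D,\alpha,T$. We study c\`adl\`ag adapted $\mathbb{R}^d$-valued processes $X_t$, $t\in[0,T]$, whose conditional increments satisfy
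\begin{equation}\label{inc}
\big\|\E(X_t|\F_s)-X_s\big\|_p\le A(t-s)^h,\qquad 0\le s<t\le T,
\end{equation}
and whose marginals satisfy
\begin{equation}\label{marg}
\PP(|X_t|\ge x)\le C\exp(-Dx^\alpha),\qquad x>0,\ t\in[0,T].
\end{equation}
Taking the supremum over all such processes, we prove that, as $\lambda\to\infty$,
\begin{equation}\label{main}
\sup_X\ \PP\Big(\sup_{t\le T}|X_t|\ge\lambda\Big)\sim
K_{p,h}\,T\,\big(A\alpha D\lambda^{\alpha-1}\big)^{1/h}\big(Ce^{-D\lambda^\alpha}\big)^{1-\frac1{ph}}
\end{equation}
(Theorem \ref{tail}). The upper bounds of Liu \cite{Liu} and of Liu and Xi \cite{LX} have exponential rates smaller than this one by the factors $2^\alpha$ and $2^{\alpha+2}$. The constant $K_{p,h}\in(0,\infty)$ is given by a variational problem involving only $p$ and $h$, and we compute it for $h=1$ and in the limit $h\downarrow1/p$. The proof starts from a Doob type inequality under an integral condition weaker than (\ref{inc}), whose constant in $L^p$ is optimal (Theorem \ref{doob}).
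\end{abstract}

\section{A Doob type inequality with the optimal constant}

Filtrations satisfy the usual conditions. Processes are c\`adl\`ag, adapted, and integrable at each time. We write
\[
\E_s=\E(\,\cdot\,|\F_s),\qquad X^*=\sup_t|X_t|,\qquad p'=\frac p{p-1},\qquad \beta=h-\frac1p\in(0,1).
\]
For a process $Y$ indexed by $[0,\infty)$, possibly deterministic, put
\[
\Delta^Y(s,r)=\E_sY_{s+r}-Y_s,\qquad
\omega_Y(r)=\Big(\int_0^\infty\E|\Delta^Y(s,r)|^p\,ds\Big)^{1/p},\qquad
[Y]=\sup_{r>0}\frac{\omega_Y(r)}{r^h}.
\]
Conditional expectations depending on parameters are taken jointly measurable, see \cite{SY}. The seminorm $[\,\cdot\,]$ vanishes on martingales. A process on $[0,T]$ is extended by $X_t=X_T$ and $\F_t=\F_T$ for $t>T$. Thus (\ref{inc}) implies
\begin{equation}\label{om}
\omega_X(r)\le AT^{1/p}(r\wedge T)^h .
\end{equation}

Let $\ell(v)=\log(1+1/v)$, $v>0$. By a \emph{kernel} we mean a bounded measurable function $k\ge0$ on $\mathbb{R}$ which vanishes outside a bounded subset of $[0,\infty)$ and satisfies $\int_0^\infty k\ell=1$. We have
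\[
\|\ell\|_p^p=\int_0^\infty\frac{py^{p-1}}{e^y-1}\,dy=\Gamma(p+1)\zeta(p).
\]
H\"older's inequality, together with the kernels proportional to $\ell^{p-1}1_{[1/n,n]}$, gives
\begin{equation}\label{kappa}
\inf_k\|k\|_{p'}=\kappa_p:=\big[\Gamma(p+1)\zeta(p)\big]^{-1/p}.
\end{equation}

\begin{lem}\label{ident}
Let $k$ be a kernel and $\rho(v)=v^{-1}\int_{v-1}^vk$. Then $\rho$ is a probability density on $(0,\infty)$ with bounded support, and $\rho\le\|k\|_\infty$. If $g$ is locally integrable on $[0,\infty)$ and $0<u_0<u$, then
\[
\int_0^\infty\big[g(u_0v)-g(uv)\big]\rho(v)\,dv
=\int_{u_0}^u\int_0^\infty\big[g(v)-g(v+r)\big]\,k\Big(\frac vr\Big)\,dv\,\frac{dr}{r^2}.
\]
\end{lem}

\begin{proof}
The assertions on the size and support of $\rho$ are clear, and $\int\rho=\int k\ell=1$ by Fubini's theorem. On the right side of the identity, the coefficient of $g(v)$ is
\[
\int_{u_0}^u\Big[k\Big(\frac vr\Big)-k\Big(\frac vr-1\Big)\Big]\frac{dr}{r^2}
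=\frac1v\int_{v/u}^{v/u_0}\big[k(y)-k(y-1)\big]dy
=\frac1{u_0}\rho\Big(\frac v{u_0}\Big)-\frac1u\rho\Big(\frac vu\Big).
\]
This is also its coefficient on the left side.
\end{proof}

The identity allows us to dominate $|X|$ by a single martingale.

\begin{lem}\label{dom}
Let $X$ be a process on $[0,T]$ with $\int_0^T\E|X_s|\,ds<\infty$. For a kernel $k$, $a\ge0$ and $u>0$, put
\[
\Theta=(|X_T|-a)^++\frac{\|k\|_\infty}{u}\int_0^T(|X_s|-a)^+ds,\qquad
\Xi_u=\|k\|_{p'}\int_0^u\Big(\int_0^T|\Delta^X(s,r)|^pds\Big)^{1/p}\frac{dr}{r^{1+1/p}}.
\]
Then $|X_t|\le a+\E_t(\Theta+\Xi_u)$ a.s.\ for each $t\in[0,T]$, and
\[
\|\Xi_u\|_p\le\|k\|_{p'}\int_0^u\omega_X(r)\,r^{-1-1/p}dr .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{ident} to $g(v)=|X_{t+v}|$ and take $\E_t$. Since $\E_s|X_{s+r}|\ge|\E_sX_{s+r}|$, we have
\[
\E_t\big[g(v)-g(v+r)\big]\le\E_t|\Delta^X(t+v,r)|.
\]
H\"older's inequality in $v$ therefore gives
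\[
\E_t\int_0^\infty g(u_0v)\rho(v)\,dv\le\E_t\int_0^\infty g(uv)\rho(v)\,dv+\E_t\Xi_u .
\]
Use $g\le a+(g-a)^+$, and split the integral on the right at $t+uv=T$. This shows that it is at most $a+\Theta$. As $u_0\downarrow0$, the integral on the left tends to $|X_t|$ by right continuity, and Fatou's lemma gives the first claim. The second is Minkowski's inequality.
\end{proof}

For lower bounds we start a given process at a random time, which is finite only with small probability.

\begin{lem}\label{plant}
Let $S_v$, $v\ge0$, be a real process bounded by $\|S\|_\infty<\infty$. Let $0<\eps\le1/2$ and $0<T'\le T$. Let $\tau$ be independent of the filtration of $S$, with density $\eps/T'$ on $[0,T']$ and $\PP(\tau=\infty)=1-\eps$. Then, in a suitable filtration, $X_t=S_{t-\tau}1_{\{\tau\le t\}}$ satisfies (\ref{inc}) with $A$ replaced by
\[
(\eps/T')^{1/p}[S]+2\eps\,T^{1-h}\|S\|_\infty/T' .
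\]
Moreover, for $x>0$,
\begin{equation}\label{plantm}
\PP(|X_t|\ge x)\le\min\Big\{\eps,\ \frac{\eps}{T'}\int_0^\infty\PP(|S_v|\ge x)\,dv\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $(\mathcal G_v)$ be the filtration of $S$, and work on the product space. Let $\F_t$ consist of the events which either contain or miss $\{\tau>t\}$, and whose section at $\tau=\theta$ lies in $\mathcal G_{t-\theta}$ for every $\theta\le t$.

On $\{\tau\le s\}$ we have $\E_sX_t-X_s=\Delta^S(s-\tau,t-s)$. The $p$th moment of this part is at most $(\eps/T')\,\omega_S(t-s)^p$. On $\{\tau>s\}$ we have
\[
|\E_sX_t-X_s|\le\|S\|_\infty\,\PP(\tau\le t\,|\,\tau>s)\le2\eps\|S\|_\infty(t-s)/T' .
\]
This proves the increment bound. It passes to the usual augmentation: apply it at $s'\downarrow s$ and use backward martingale convergence. Integration over $\tau$ gives (\ref{plantm}).
\end{proof}

\begin{thm}\label{doob}
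For every process $X$ on $[0,T]$ and $1<q\le p$,
\begin{equation}\label{dini}
\|X^*\|_q\le\frac q{q-1}\Big[\|X_T\|_q+\kappa_p\int_0^\infty\frac{\omega_X(r)}{r^{1+1/p}}\,dr\Big].
\end{equation}
In particular, under (\ref{inc}),
\begin{equation}\label{hold}
\|X^*\|_q\le\frac q{q-1}\Big[\|X_T\|_q+\frac{ph\,\kappa_p}{\beta}AT^h\Big].
\end{equation}
Let $c_{p,h}$ be the least constant such that (\ref{inc}) and $X_T=0$ always imply $\|X^*\|_p\le c_{p,h}AT^h$. Then $\beta c_{p,h}\to p'\kappa_p$ as $h\downarrow1/p$. Consequently, for $q=p$, the constant $\kappa_p$ in (\ref{dini}) cannot be reduced.
\end{thm}

\begin{proof}
We may assume that the right side of (\ref{dini}) is finite. Since $\omega_X$ is constant on $[T,\infty)$, we have $\omega_X(T)<\infty$, and hence $\int_0^T\E|X_s|\,ds<\infty$. Lemma \ref{dom} with $a=0$ and $u\to\infty$ gives $|X_t|\le\E_t(|X_T|+\Xi_\infty)$. Doob's inequality and (\ref{kappa}) now give (\ref{dini}). Inequality (\ref{hold}) follows from (\ref{om}), because $1/\beta+p=ph/\beta$.

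For the lower bound, let $h<1$. By scaling,
\[
J_h:=\big[v^\beta/\beta\big]=\Big(\int_0^\infty\Big(\int_v^{v+1}y^{\beta-1}dy\Big)^pdv\Big)^{1/p}<\infty .
\]
Since $y^{\beta-1}\le y^{-1}+y^{\beta_0-1}$ for $\beta\le\beta_0$, dominated convergence gives
\begin{equation}\label{J}
J_h\to\|\ell\|_p=1/\kappa_p\qquad\text{as }h\downarrow1/p .
\end{equation}
Put $w=\beta T$ and $g(v)=(w^\beta-v^\beta)^+/\beta$. Let $0<\sigma<w$ and $\eta>0$. Doob's constant $p'$ is optimal for martingales (see \cite{DG}). After truncating a terminal value, we obtain a bounded martingale $N$, constant after time $\sigma$, with $\|N_\sigma\|_p=1$ and $\|N^*\|_p\ge p'-\eta$.

The process $S_v=g(v)N_v$ has $\Delta^S(v,r)=(g(v+r)-g(v))N_v$, so $[S]\le J_h$. Lemma \ref{plant} with $T'=T-w$ gives a process with $X_T=0$ and $\|X^*\|_p\ge\eps^{1/p}g(\sigma)(p'-\eta)$. It satisfies (\ref{inc}) with constant $(\eps/T')^{1/p}J_h+O(\eps)$. Let $\eps\to0$, and then $\sigma,\eta\to0$. Together with (\ref{hold}), this yields
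\[
p'(1-\beta)^{1/p}\beta^\beta/J_h\le\beta c_{p,h}\le p'\,ph\,\kappa_p .
\]
Both sides tend to $p'\kappa_p$. A smaller constant in (\ref{dini}) would give a smaller limit on the right, which is impossible.
\end{proof}

\begin{rem}
An inequality of the form (\ref{hold}) is due to Liu \cite[Proposition 1.1]{Liu}, who writes $A_{p,h}$ for our $A^p$. See also \cite[Theorem 1.2]{LX} and the survey \cite[Section 3]{KS}. Liu's constant grows like $\beta^{-1-(\theta-1)/p'}$, with a fixed $\theta>1$. For deterministic functions, the integral in (\ref{dini}) is the classical one from the embedding of the Besov space $B^{1/p}_{p,1}$ in $L^\infty$, and telescoping local averages is a standard way to prove such embeddings; compare Garsia and Rodemich \cite{GR}. The maximal inequalities of L\^e \cite{Le} use oscillations such as $\E_t|X_T-X_t|$, which do not vanish for martingales.
\end{rem}

\section{Exact tail decay of the supremum}

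We begin with a bound which holds at every level and for arbitrary marginals. Put
\[
b_{p,h}=\inf_k\|k\|_{p'}\|k\|_\infty^\beta .
\]
The kernel $m1_{[0,y]}$ with $y=e^{-1/h}$ has $m\le h/y$. Hence $b_{p,h}\le h^{1+\beta}y^{-h}\le eh$.

\begin{prop}\label{gen}
Let $X$ satisfy (\ref{inc}), and put $\pi(a)=\sup_t\E(|X_t|-a)^+$. Then, for $0\le a<\lambda$,
\[
\PP(X^*\ge\lambda)\le\frac{1+\beta}{h}\,\frac{\pi(a)}{\lambda-a}
+T\bigg[b_{p,h}\,A\,\pi(a)^\beta\Big(\frac{1+\beta}{\beta(\lambda-a)}\Big)^{1+\beta}\bigg]^{1/h}.
\]
\end{prop}

\begin{proof}
By (\ref{inc}), $\pi=\pi(a)\le\E|X_T|+AT^h<\infty$. Let $\eps=\PP(X^*\ge\lambda)$. By right continuity, the domination in Lemma \ref{dom} holds for all $t$ simultaneously. Stop the dominating martingale when $|X|$ first exceeds $\lambda'\in(a,\lambda)$, and let $\lambda'\uparrow\lambda$. By H\"older's inequality and (\ref{om}),
\[
(\lambda-a)\eps\le\E\big[(\Theta+\Xi_u)1_{\{X^*\ge\lambda\}}\big]
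\le\pi+\frac{\|k\|_\infty T\pi}{u}+\|k\|_{p'}AT^{1/p}\eps^{1/p'}\frac{u^\beta}\beta .
\]
For $x,y\ge0$ we have $\inf_{u>0}(x/u+yu^\beta/\beta)=\frac{1+\beta}\beta(x^\beta y)^{1/(1+\beta)}$. Optimizing over $u$ and $k$ gives
\[
\eps\le\frac\pi{\lambda-a}+B\eps^\vartheta,\qquad
B=\frac{1+\beta}{\beta(\lambda-a)}\big(b_{p,h}AT^h\pi^\beta\big)^{\frac1{1+\beta}},\qquad
1-\vartheta=\frac h{1+\beta}.
\]
Finally use $B\eps^\vartheta\le\vartheta\eps+(1-\vartheta)B^{1/(1-\vartheta)}$ and rearrange.
\end{proof}

The quantity $\pi(a)/(\lambda-a)$ is the classical bound for martingales, see \cite{BD,DG}.

\begin{defn}
The \emph{worst-case tail} $W(\lambda)$ is the supremum of $\PP(X^*\ge\lambda)$ over all filtered probability spaces and all $\mathbb{R}^d$-valued processes satisfying (\ref{inc}) and (\ref{marg}).
\end{defn}

Put
\[
H(x)=Ce^{-Dx^\alpha},\qquad \delta=\delta(\lambda)=\frac{\lambda^{1-\alpha}}{\alpha D},\qquad
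\Pi(\lambda)=T(A/\delta)^{1/h}H(\lambda)^{\beta/h}.
\]
Then (\ref{main}) says that $W\sim K_{p,h}\Pi$. As $\lambda\to\infty$, we have $\delta=o(\lambda)$ and $H=o(\Pi)$. By Taylor's formula and l'H\^opital's rule,
\begin{equation}\label{elem}
\frac{H(\lambda+\delta y)}{H(\lambda)}\to e^{-y}\ \text{ locally uniformly in }y,\qquad
\int_\lambda^\infty H\sim\delta H(\lambda),\qquad
\int_\lambda^\infty\Pi\sim\frac h\beta\,\delta\,\Pi(\lambda).
\end{equation}
Take $a=\lambda-\delta(1+\beta)/\beta$ in Proposition \ref{gen}. Since $\pi(a)\le\int_a^\infty H$, we obtain
\begin{equation}\label{rough}
\limsup_{\lambda\to\infty}\frac{W(\lambda)}{\Pi(\lambda)}\le\big(e^{1+\beta}b_{p,h}\big)^{1/h}\le(e^3h)^{1/h}.
\end{equation}

To identify the limit, we magnify the process just after it reaches the level $\lambda$. The idea of obtaining a constant from such a local rescaling comes from Pickands' work on stationary Gaussian processes \cite{Pi}. Here it leads to an optimization over all possible local pictures.

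\begin{defn}
A \emph{profile} is a real process $Y_v$, $v\ge0$, on any filtered probability space, such that $Y_0\ge0$, $Y$ is bounded above by a constant, and $\sup_{v\le V}|Y_v|\in L^p$ for every $V<\infty$. Put
\[
L_V(Y)=\sup_{x\in\mathbb{R}}e^x\int_0^V\PP(Y_v>x)\,dv,\qquad L(Y)=L_\infty(Y),
\]
\[
\gamma=\gamma_{p,h}=\inf\big\{[Y]:\ Y\text{ is a profile with }L(Y)\le1\big\}.
\]
\end{defn}

Replacing $Y_v$ by $Y_{v/w}$ multiplies $[Y]$ by $w^{-\beta}$ and $L(Y)$ by $w$. Therefore
\begin{equation}\label{scale}
\gamma\le[Y]\,\Lambda^\beta\qquad\text{if $Y$ is a profile and }L(Y)\le\Lambda,\ 0<\Lambda<\infty .
\end{equation}
We shall use the function
\[
\psi(v)=(1+v)^{\beta/2}-1 .
\]
Since $p(1-\beta/2)>1$, we have $\psi'\in L^p$, and so $\omega_\psi(r)\le r\|\psi'\|_p$. Comparison with $v^{\beta/2}$ gives $\omega_\psi(r)\le\mathrm{const}\cdot r^{h-\beta/2}$. Hence $[\psi]<\infty$. Also $L(-\psi)<\infty$, so $\gamma<\infty$.

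The next lemma turns information on a bounded time interval into a profile of a simple form. It is important that the interval does not depend on the profile $U$.

\begin{lem}\label{reg}
Let $0<\eta<1$ and $R>0$. Choose $V=V(\eta,R)\ge1$ so that
\[
\eta\psi(v)\ge R+1+\log(2v/\eta)\qquad\text{for }v\ge V .
\]
For every profile $U\le R$ with $[U]<\infty$, there is a bounded profile $Z$ such that
\[
[Z]\le(1+\eta)[U]+\eta,\qquad L(Z-\eta\psi)\le(1+\eta)L_V(U)+\eta .
\]
\end{lem}

\begin{proof}
\emph{Step 1: stopping.} Fix $N>1/\eta$ and put $V'=Ve^N$. Let $\sigma$ be independent of the filtration, with density $1/(Ns)$ on $[V,V']$, and adjoin it to the $\sigma$-field at time zero. Put $U'_v=U_{v\wedge\sigma}$, so that $U'=U$ on $[0,V]$.

The increment $\Delta^{U'}(v,r)$ equals $\Delta^U(v,r)$ if $v+r\le\sigma$. It equals $\Delta^U(v,\sigma-v)$ if $v<\sigma<v+r$, and it vanishes if $\sigma\le v$. The density of $\sigma$ at $v+y$ is at most $1/(Ny)$. Thus
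\[
\omega_{U'}(r)^p\le\omega_U(r)^p+\frac1N\int_0^r\omega_U(y)^p\,\frac{dy}y\le\Big(1+\frac1N\Big)[U]^pr^{ph},
\]
and $[U']\le(1+\eta)[U]$.

\emph{Step 2: truncation from below.} Let $f$ be a process which is constant after $V'$, with $f^*\in L^p$. For $\theta>0$ put
\[
(\mathcal A_\theta f)_v=\E_v\,\frac1\theta\int_0^\theta f_{v+s}\,ds .
\]
This is the optional projection of a continuous process with integrable supremum, so it is c\`adl\`ag \cite[Chapter VI]{DM}. We have
\[
\Delta^{\mathcal A_\theta f}(v,r)=\frac1\theta\int_0^\theta\E_v\Delta^f(v+s,r)\,ds,\qquad
|\Delta^{\mathcal A_\theta f}(v,r)|\le2\min(1,r/\theta)\,1_{\{v<V'\}}\,\E_vf^* .
\]
By Jensen's inequality these give, respectively,
\[
[\mathcal A_\theta f]\le[f],\qquad[\mathcal A_\theta f]\le2(V')^{1/p}\theta^{-h}\|f^*\|_p .
\]
Choose $n_j>0$ so large that $f^j=U'\vee(-n_j)-U'$ satisfies $j^h\|(f^j)^*\|_p\to0$. Put $Z^j=\mathcal A_{1/j}(U'+f^j)$. Then $-n_j\le Z^j\le R$ and $\limsup_j[Z^j]\le[U']$. By right continuity and dominated convergence, $Z^j_v\to U'_v$ in $L^1$ for every $v$.

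\emph{Step 3: the initial value.} Choose $\nu\in(0,1)$ with $e^{2\nu}<1+\eta$. The events $G_j=\{Z^j_0\ge-\nu\}$ are known at time zero, and $\PP(G_j)\to1$. Let $Z$ be the process $Z^j+\nu$ under $\PP(\,\cdot\,|G_j)$. It is a bounded profile, with $Z\le R+1$ and $[Z]\le\PP(G_j)^{-1/p}[Z^j]$. Moreover,
\[
L_V(Z)\le\frac1{\PP(G_j)}\Big(e^{2\nu}L_V(U)+e^{R+1}\int_0^V\PP(Z^j_v-U_v>\nu)\,dv\Big).
\]
For large $j$, the required bound on $[Z]$ holds, and $L_V(Z)\le(1+\eta)L_V(U)+\eta/2$.

Finally, for $v\ge V$ we have $Z_v-\eta\psi(v)\le\log(\eta/(2v))$. This exceeds $x$ only if $v<\eta e^{-x}/2$. Hence $L(Z-\eta\psi)\le L_V(Z)+\eta/2$.
\end{proof}

\begin{lem}\label{low}
Let $Z$ be a bounded profile and $\eta>0$. Let $B$ and $\Lambda$ be finite numbers with $B>[Z]+\eta[\psi]$ and $\Lambda>L(Z-\eta\psi)$. Then $W(\lambda)\ge(B\Lambda^\beta)^{-1/h}\Pi(\lambda)$ for all large $\lambda$.
\end{lem}

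\begin{proof}
Put $Y=Z-\eta\psi$, and choose $R\ge1$ with $|Z|\le R$. Define
\[
\eps=(B\Lambda^\beta)^{-1/h}\Pi(\lambda),\qquad w=\frac{TH(\lambda)}{\eps\Lambda},\qquad
S_v=\delta Z_{v/w}+\big(\lambda-\delta\eta\psi(v/w)\big)^+ .
\]
Let $X$ be given by Lemma \ref{plant} with $T'=T$, placed on a coordinate axis of $\mathbb{R}^d$. Since $S_0\ge\lambda$, we have $\PP(X^*\ge\lambda)\ge\eps$. It remains to check (\ref{inc}) and (\ref{marg}) for large $\lambda$.

We have $[S]\le\delta w^{-\beta}([Z]+\eta[\psi])$, and our choices give $(\eps/T)^{1/p}\delta w^{-\beta}=A/B$. Also $\eps\|S\|_\infty=O(\eps\lambda)\to0$. Thus (\ref{inc}) holds.

For $0<x\le\delta R$, use $\PP(|X_t|\ge x)\le\eps\le H(\delta R)\le H(x)$. The middle inequality holds because $\log(1/\eps)\sim(\beta/h)D\lambda^\alpha$, whereas $\delta R=o(\lambda)$.

For $x>\delta R$, write $x=\lambda+\delta y$. Then $|S_v|\ge x$ implies $Y_{v/w}\ge y$. By (\ref{plantm}),
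\[
\PP(|X_t|\ge x)\le H(\lambda)\frac{\mu(y)}\Lambda,\qquad\text{where }\mu(y)=\int_0^\infty\PP(Y_v\ge y)\,dv .
\]
So we need $\mu(y)/\Lambda\le H(\lambda+\delta y)/H(\lambda)$. If $y>R$, then $\mu(y)=0$. If $y<0$, then
\[
\mu(y)\le\Big(1+\frac{R+|y|}\eta\Big)^{2/\beta},\qquad
\frac{H(\lambda+\delta y)}{H(\lambda)}\ge\exp\Big(\frac{|y|}{\alpha\vee1}\Big).
\]
The second bound uses $1-(1-s)^\alpha\ge(\alpha\wedge1)s$ on $[0,1]$. Hence the required inequality holds for $y\le-R'$, with $R'$ independent of $\lambda$. On $[-R',R]$ it follows from $\mu(y)\le L(Y)e^{-y}$, $L(Y)<\Lambda$ and (\ref{elem}).
\end{proof}

\begin{thm}\label{tail}
Let $p>1$ and $1/p<h\le1$. Then $0<\gamma_{p,h}<\infty$. For all $A,C,D,\alpha,T>0$ and $d\ge1$,
\[
W(\lambda)\sim K_{p,h}\,T\,\big(A\alpha D\lambda^{\alpha-1}\big)^{1/h}\big(Ce^{-D\lambda^\alpha}\big)^{1-\frac1{ph}}
\qquad\text{as }\lambda\to\infty,
\]
where $K_{p,h}=\gamma_{p,h}^{-1/h}\le(e^3h)^{1/h}$.
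\end{thm}

\begin{proof}
The constants in $O(\eta)$ below depend only on $p$ and $h$.

\emph{Lower bound.} Take a profile $U$ with $L(U)\le1$ and $[U]\le\gamma+\eta$. Lemmas \ref{reg} and \ref{low} give $\liminf W/\Pi\ge(\gamma+O(\eta))^{-1/h}$. Let $\eta\to0$ and compare with (\ref{rough}). We obtain $\gamma>0$ and
\begin{equation}\label{gam}
\gamma^{-1/h}\le\liminf_{\lambda\to\infty}\frac{W(\lambda)}{\Pi(\lambda)}\le\big(e^{1+\beta}b_{p,h}\big)^{1/h}.
\end{equation}

\emph{Upper bound.} Fix $\eta\in(0,1/2)$. For each large $\lambda$, choose $X$ satisfying (\ref{inc}) and (\ref{marg}) with $\PP(X^*\ge\lambda)>(1-\eta)W(\lambda)$. Let $\tau$ be the first time in a finite subset of $[0,T]$ at which $|X|>\lambda-\eta\delta$, with $\tau=\infty$ if there is none. By right continuity, the subset can be chosen so that
\[
\eps:=\PP(\tau<\infty)\ge(1-\eta)W(\lambda).
\]
By (\ref{rough}) and (\ref{gam}), there are $c_1,c_2>0$ such that $\eps\ge c_1\Pi(\lambda)$ and $W(\lambda)\le c_2\Pi(\lambda)$ for all large $\lambda$. In particular $w:=TH(\lambda)/\eps\to0$.

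Under $\Q=\PP(\,\cdot\,|\tau<\infty)$, in the filtration $\mathcal G_v=\F_{\tau+wv}$, consider
\[
U^0_v=\frac1\delta\Big(\Big\langle\frac{X_\tau}{|X_\tau|},X_{\tau+wv}\Big\rangle-\lambda\Big).
\]
Then $U^0_0\ge-\eta$. On $\{\tau=t\}$, conditioning on $\mathcal G_v$ is the same as conditioning on $\F_{t+wv}$. Summing over the finitely many finite values of $\tau$, we get
\[
\omega_{U^0}(r)^p\le\frac1{\eps\delta^p}\sum_t\int_0^\infty\E\big[1_{\{\tau=t\}}|\Delta^X(t+wv,wr)|^p\big]dv
\le\frac{\omega_X(wr)^p}{\eps w\delta^p}.
\]
By (\ref{om}), it follows that
\begin{equation}\label{u1}
[U^0]\le(T/\eps)^{1/p}Aw^\beta/\delta=\big(\Pi(\lambda)/\eps\big)^h .
\end{equation}
In the same way, if $V>0$ and $\lambda+\delta x>0$, then
\begin{equation}\label{u2}
\int_0^V\Q(U^0_v>x)\,dv\le\frac1{\eps w}\int_0^{T+wV}\PP(|X_s|>\lambda+\delta x)\,ds
\le\Big(1+\frac{wV}T\Big)\frac{H(\lambda+\delta x)}{H(\lambda)}.
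\end{equation}

We next make $U^0$ bounded above by subtracting a small martingale, which leaves its conditional increments unchanged. For $R>0$ put $\xi=(X^*-\lambda-R\delta)^+/\delta$. By (\ref{elem}),
\[
\E_\Q\,\xi\le\frac1{\eps\delta}\int_{\lambda+R\delta}^\infty W(x)\,dx\le\frac{c_2h}{c_1\beta}e^{-R\beta/h}+o(1).
\]
Fix $R$, independent of $\lambda$, so that $\E_\Q\,\xi\le\eta^2$ for all large $\lambda$. Let $M_v=\E_\Q(\xi|\mathcal G_v)$. Since $\xi\ge(U^0_v-R)^+$ and $U^0$ is adapted, $M_v\ge(U^0_v-R)^+$. By Markov's inequality, the event $G=\{M_0\le\eta\}\in\mathcal G_0$ has $\Q(G)\ge1-\eta$.

Under $\Q(\,\cdot\,|G)$, put $U=U^0-M+2\eta$. Then $U_0\ge0$ and $U\le R+1$. Also $U^*\in L^p$, by Theorem \ref{doob} and Doob's inequality. Thus $U$ is a profile, and (\ref{u1}) gives
\[
[U]\le(1+O(\eta))\big(\Pi(\lambda)/W(\lambda)\big)^h .
\]

Let $V=V(\eta,R+1)$ be as in Lemma \ref{reg}; it does not depend on $\lambda$. In the supremum defining $L_V(U)$, the levels $x>R+1$ contribute zero, and the levels $x<-\log V$ contribute at most one. For the remaining levels we use $U\le U^0+2\eta$, (\ref{u2}), (\ref{elem}) and $w\to0$. This gives
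\[
L_V(U)\le\frac{e^{2\eta}}{1-\eta}+o(1).
\]
Apply Lemma \ref{reg} to $U$, and then (\ref{scale}) to the profile $Z-\eta\psi$. For all large $\lambda$ we obtain
\[
\gamma\le(1+O(\eta))\big(\Pi(\lambda)/W(\lambda)\big)^h+O(\eta).
\]
Letting $\lambda\to\infty$ and then $\eta\to0$ yields $\limsup W/\Pi\le\gamma^{-1/h}$.
\end{proof}

\begin{rem}
Written at the level $\lambda$, Theorem 2.1 of \cite{Liu} bounds $\PP(X^*\ge\lambda)$ by a multiple of
\[
\lambda^{-1/h}\exp\Big[-2^{-\alpha}\Big(1-\frac1{ph}\Big)D\lambda^\alpha\Big].
\]
The later Theorem 2.4 of \cite{LX}, stated for continuous processes, has $2^{-\alpha-2}$ in place of $2^{-\alpha}$. Theorem \ref{tail} removes these factors and shows that the factor $1-1/(ph)$ is necessary.

Our nearly extremal processes depend on $\lambda$. However, no positive function $\varphi=o(\Pi)$ bounds all the tails, even with a constant depending on the process. Indeed, choose $\lambda_j\to\infty$ with $\varphi(\lambda_j)\le4^{-j}\Pi(\lambda_j)$. At time zero, select with probability $2^{-j}$ a nearly extremal process for $\lambda_j$. The mixture satisfies (\ref{inc}) and (\ref{marg}), and $\PP(X^*\ge\lambda_j)/\varphi(\lambda_j)\to\infty$.
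\end{rem}

\begin{example}
The order $\Pi(\lambda)$ is attained even by continuous processes satisfying Kolmogorov's condition $\|X_t-X_s\|_p\le A|t-s|^h$, which implies (\ref{inc}).

Take $Z=0$ and $\eta=1$ in the proof of Lemma \ref{low}. Then $S$ is deterministic, continuous and nonincreasing. Let $\tau$ have density $\eps/(4T)$ on $[0,T]$ and be infinite otherwise. Put $X_t=S_{|t-\tau|}$, with $S_\infty=0$. We have
\[
\int_{\mathbb{R}}\big|S_{|v+r|}-S_{|v|}\big|^pdv\le4\,\omega_S(r)^p .
\]
Indeed, the ranges $v\ge0$ and $v\le-r$ each contribute $\omega_S(r)^p$. Between them the integrand is at most $(S_m-S_{m+r})^p$, where $m=|v|\wedge|v+r|$ takes each value at most twice. Hence
\[
\E|X_t-X_s|^p\le(\eps/T)[S]^p|t-s|^{ph}\le A^p|t-s|^{ph}.
\]
The bound (\ref{plantm}) still holds with $T'=T$, so (\ref{marg}) holds for large $\lambda$. Finally $\PP(X^*\ge\lambda)=\eps/4$, which is a fixed multiple of $\Pi(\lambda)$.
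\end{example}

\begin{example}
Proposition \ref{gen} also covers heavy tails. Suppose that (\ref{inc}) holds and that $\PP(|X_t|\ge x)\le Cx^{-r}$ for all $t$ and $x>0$, where $r>p$. Taking $a=\lambda/2$ gives
\[
\PP(X^*\ge\lambda)=O(\lambda^{-s}),\qquad s=p+(r-p)\Big(1-\frac1{ph}\Big).
\]
Thus $X^*\in L^q$ for all $q<s$, which goes beyond the range $q\le p$ of (\ref{hold}).
\end{example}

\section{The value of the constant at the two ends of the range of $h$}

We do not have a closed formula for $K_{p,h}$ when $1/p<h<1$. At the two ends of this range the variational problem can be solved.

\begin{thm}
For every $p>1$,
\[
K_{p,1}=e^{1-1/p}\Big(1-\frac1p\Big)^{1/p},\qquad
\lim_{h\downarrow1/p}K_{p,h}=\frac{e^p}{\Gamma(p+1)\zeta(p)} .
\]
\end{thm}

\begin{proof}
Let $h=1$. Put $g(v)=-v/e$ for $v\le e$ and $g(v)=-\log v$ for $v\ge e$. Since $g(v)\le-\log v$ for all $v>0$, this profile has $L(g)\le1$. Hence
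\[
\gamma_{p,1}\le[g]\le\|g'\|_p=(p')^{1/p}e^{-1/p'} .
\]

Conversely, let $Y\le R$ be a profile with $L(Y)\le1$. Put
\[
\phi(x)=\min\big\{1,e^{(p-1)(x+1)}\big\},\qquad\Phi(x)=\int_{-\infty}^x\phi,\qquad m(v)=\E\,\Phi(Y_v).
\]
The function $m$ is right continuous, and $m(0)\ge\Phi(0)=p'$. Since $L(Y)\le1$,
\[
\int_0^\infty\E\,\phi(Y_v)^{p'}dv\le\int_{-\infty}^{-1}pe^{p(x+1)}e^{-x}dx=p'e .
\]
Convexity of $\Phi$ gives $m(v)-m(v+r)\le\E\big[\phi(Y_v)|\Delta^Y(v,r)|\big]$. Integrating over $v\in[0,N]$ and using H\"older's inequality, we get
\[
\int_0^rm-\int_N^{N+r}m\le r\,[Y]\,(p'e)^{1/p'} .
\]
For every $x$, the second integral is at most $r\Phi(x)+\Phi(R)\int_N^\infty\PP(Y_v>x)\,dv$. Since $\Phi(-\infty)=0$, it tends to zero as $N\to\infty$. Now divide by $r$ and let $r\downarrow0$. This gives $p'\le[Y](p'e)^{1/p'}$. Therefore $\gamma_{p,1}=(p')^{1/p}e^{-1/p'}$, which is the first formula.

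For $h<1$, the profile $-v^\beta/\beta$ has seminorm $J_h$, and
\[
L(-v^\beta/\beta)=\sup_{y>0}e^{-y}(\beta y)^{1/\beta}=e^{-1/\beta}.
\]
By (\ref{scale}) and (\ref{gam}), for every kernel $k$,
\[
\frac e{J_h}\le\frac1{\gamma_{p,h}}\le e^{1+\beta}\|k\|_{p'}\|k\|_\infty^\beta .
\]
Let $h\downarrow1/p$, and then take the infimum over $k$. By (\ref{J}) and (\ref{kappa}), $1/\gamma_{p,h}\to e\kappa_p$. Hence $K_{p,h}\to(e\kappa_p)^p$, which is the second formula.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BD} D. Blackwell and L. E. Dubins, A converse to the dominated convergence theorem, \emph{Illinois J. Math.} 7 (1963), 508--514.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
\bibitem{DG} L. E. Dubins and D. Gilat, On the distribution of maxima of martingales, \emph{Proc. Amer. Math. Soc.} 68 (1978), 337--338.
\bibitem{GR} A. M. Garsia and E. Rodemich, Monotonicity of certain functionals under rearrangement, \emph{Ann. Inst. Fourier} 24 (1974), 67--116.
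\bibitem{KS} F. K\"uhn and R. L. Schilling, Maximal inequalities and some applications, \emph{Probab. Surveys} 20 (2023); arXiv:2204.04690.
\bibitem{Le} K. L\^e, Maximal inequalities and weighted BMO processes, arXiv:2211.15550.
\bibitem{Liu} X. Liu, On the maximum of a type of random processes, arXiv:1606.05816.
\bibitem{LX} X. Liu and G. Xi, On a maximal inequality and its application to SDEs with singular drift, \emph{Stochastic Process. Appl.} 130 (2020); arXiv:1905.13286.
\bibitem{Pi} J. Pickands III, Upcrossing probabilities for stationary Gaussian processes, \emph{Trans. Amer. Math. Soc.} 145 (1969), 51--73.
\bibitem{SY} C. Stricker and M. Yor, Calcul stochastique d\'ependant d'un param\`etre, \emph{Z. Wahrsch. Verw. Gebiete} 45 (1978), 109--133.
\end{thebibliography}

\end{document}
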